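# Polynomial-time model selection in block-diagonal mixtures of polynomial experts: upper bounds and planted clique lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-diagonal covariance structures of a mixture of experts are too numerous to enumerate, so model selection is carried out in a data-driven subcollection. We study what this costs. We consider a well-specified block-diagonal localized mixture of polynomial experts (BLoMPE) with $D$ predictors, $n$ observations, bounded parameters and a nondegenerate design. The number of experts, their degree, the response dimension and the block size $b$ are bounded by constants.

Up to logarithms, the minimax squared Hellinger risk is $\min(1,D/n)$. We construct a polynomial-time estimator whose risk, up to logarithms, is at most $D^2/n$ without any separation condition. It is at most $D/n$ when every block is connected by covariances larger than about $n^{-1/4}$.

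Conversely, assume the planted clique conjecture, and let $b\ge3$ and $n=\lceil D^a\rceil$ with $a>2$. Then neither a polynomial-time estimator nor the best model of a polynomial-time subcollection achieves $D^\kappa/n$ for any $\kappa<\min(2-2/b,\,a/2)$. This holds with two experts whose nonzero covariances lie a polylogarithmic factor below $n^{-1/4}$. For blocks of size two and every $n$, an unconditional lower bound for low-degree polynomials gives evidence for the rate $\min(1,D^2/n)$.

## 1 Introduction

Mixtures of experts (Jacobs et al., 1991; Xu et al., 1995) describe heterogeneous data by several simple regressions and a gate that chooses among them. When the predictor $X\in\mathbb R^D$ is high-dimensional, Deleforge et al. (2015) regress it on the low-dimensional response $Y$. Each expert then carries a $D\times D$ covariance matrix. Devijver et al. (2017) take these matrices to be block-diagonal, with an unknown partition for each expert that represents, for instance, modules of genes. Nguyen et al. (2021) allow polynomial means, which gives the BLoMPE model, and prove an oracle inequality for its penalized maximum likelihood estimator.

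Small blocks reduce the number of parameters from order $D^2$ to order $D$. However, the partitions cannot be enumerated. The oracle inequality therefore compares the estimator with the best model of a random subcollection, and it does not say how good that model is. Can a subcollection, or any other procedure computed in polynomial time, do as well as the complete collection? For a single Gaussian with bounded blocks, thresholding the sample covariance already gives the rate $D\ln D/n$ (Bickel and Levina, 2008).

We show that latent clusters change the answer. All our results concern well-specified models with bounded parameters, a nondegenerate design, a bounded number of experts and blocks of bounded size $b$. Ignoring logarithms, they are as follows.

* A polynomial-time estimator has risk at most $D^2/n$, with no separation between experts. Its risk falls to the minimax rate $D/n$ if the blocks are connected by covariances larger than $n^{-1/4}$ (Theorem 3.2).
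* Under the planted clique conjecture, for $b\ge3$ and $n=\lceil D^a\rceil$ with $a>2$, the threshold $n^{-1/4}$ is sharp. Just below it, all polynomial-time estimators and subcollections lose a power of $D$. For $a\ge4$ they cannot improve on $D^{2-2/b}/n$ by a power of $D$ (Theorem 3.3).
* For $b=2$ and every $n$, low-degree polynomials cannot distinguish white noise from certain two-expert models at squared distance nearly $\min(1,D^2/n)$ from it (Theorem 3.4).

The rate $D^2/n$ corresponds to the parameter count of *unrestricted* covariance matrices. In the regimes covered by the lower bounds, a polynomial part of the statistical gain from hidden blocks, and nearly all of it when $b$ is large and $a\ge4$, is thus out of computational reach.

Several earlier results are close to ours. Ashtiani et al. (2020) obtain near-optimal sample sizes for Gaussian mixtures in exponential time. Moitra and Valiant (2010) learn general mixtures in polynomial time, with exponents that depend on the number of components. Statistical query bounds indicate that such dependence is necessary (Diakonikolas et al., 2017). Feldman et al. (2006) learn axis-aligned mixtures without separation from polynomially many samples. For identity covariances, Doss et al. (2023) found the minimax rate and He and Cheng (2026) attained it in polynomial time.

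Computational gaps are known for sparse principal components and for mixtures with sparse means (Berthet and Rigollet, 2013; Fan et al., 2018; Brennan and Bresler, 2020). There, one set of variables of growing size is hidden. Here every block has bounded size, so all possible blocks can be listed, and the difficulty is collective. We know of no earlier gap of this kind, nor of an earlier polynomial-time rate for mixtures with unknown blocks whose exponents do not depend on the number of components.

Section 2 sets out the framework and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Appendix A contains the proofs of the lemmas.

## 2 Notation and framework

We observe independent copies $(X_i,Y_i)_{i\in[n]}$ of $(X,Y)\in\mathbb R^D\times[0,1]^L$, with $n,D\ge2$. We estimate the conditional density $s_0(x|y)$. We write $\ell=\ln(nD)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

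### 2.1 BLoMPE models

Let $\Phi_D$ denote the Gaussian density on $\mathbb R^D$, and let $\varphi(y)$ be the vector of monomials of degree at most $d$. Put
$$
s_{\omega,\vartheta}(x|y)=\sum_{k=1}^K g_k(y;\omega)\,\Phi_D\big(x;A_k\varphi(y),\Sigma_k\big),\qquad
g_k(y;\omega)=\frac{\pi_k\Phi_L(y;c_k,\Gamma_k)}{\sum_j\pi_j\Phi_L(y;c_j,\Gamma_j)} .
$$
Here $\omega=(\pi_k,c_k,\Gamma_k)_k$, $\vartheta=(A_k,\Sigma_k)_k$ and $|\vartheta|^2=\sum_k(\|A_k\|_F^2+\|\Sigma_k\|_F^2)$. We impose the bounds of Nguyen et al. (2021).

**Gating functions.** We require $\pi_k\ge a_\pi>0$, $|c_k|_\infty\le A_c$, and that the spectrum of $\Gamma_k$ lies in $[a_\Gamma,A_\Gamma]\subset(0,\infty)$. Hence $g_k\ge g_{\min}>0$, and $\ln g_k$ is Lipschitz in $\omega$, uniformly in $y$.

**Experts.** The entries of $A_k$ are bounded by $T>0$, and the spectrum of $\Sigma_k$ lies in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$.

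**Design.** We add the assumption that the Gram matrix of the monomials of degree at most $2d_{\max}$, under the law of $Y$, has smallest eigenvalue at least $\lambda_Y>0$. This holds if $Y$ has a density bounded below.

So that our examples belong to the model, we take $K_{\max}\ge2$, $a_\pi\le1/2$, $\underline\lambda\le1/2$ and $\overline\lambda\ge3/2$.

### 2.2 Collections of models and losses

A structure $B=(B_k)_{k\in[K]}$ is a tuple of partitions of $[D]$. For $\mathbf m=(K,d,B)$, the model $S_{\mathbf m}$ consists of the densities above in which each $\Sigma_k$ is block-diagonal for $B_k$. Its number of parameters is $\dim(S_{\mathbf m})$.

The complete collection $\mathcal M$ contains all $\mathbf m$ with $K\le K_{\max}$ and $d\le d_{\max}$. Let $\mathcal S_b$ be the union of the models whose blocks have at most $b$ elements.

A density in $\mathcal S_b$ is **$\tau$-connected** if it has a representation, with blocks of size at most $b$, in which each block of each $B_k$ is connected in the graph $\{ij:|\Sigma_{k,ij}|>\tau\}$.

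Our loss is the tensorized squared Hellinger distance
$$
h^2(s,t)=\mathbb E_Y\int\big(\sqrt{s(x|Y)}-\sqrt{t(x|Y)}\big)^2dx .
$$
The divergences $\mathrm{KL}$ and $\chi^2$ are averaged over $Y$ in the same way. The **oracle term** of a subcollection $\widetilde{\mathcal M}\subset\mathcal M$ is
$$
\mathcal O(s_0,\widetilde{\mathcal M})=\min_{\mathbf m\in\widetilde{\mathcal M}}\Big\{\inf_{t\in S_{\mathbf m}}h^2(s_0,t)+\frac{\dim(S_{\mathbf m})}n\Big\}.
$$
The right-hand side of the oracle inequality of Nguyen et al. (2021, Theorem 3.1) is at least a constant times $\mathbb E\,\mathcal O(s_0,\widetilde{\mathcal M})$. For the complete collection and $s_0\in\mathcal S_b$, we have $\mathcal O(s_0,\mathcal M)\le CD/n$.

Throughout, $c,C,C_0,\dots$ are positive constants that depend only on $K_{\max},d_{\max},L,b$ and the bounds of Section 2.1. These quantities are fixed and known.

### 2.3 Polynomial-time procedures

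Polynomial time means $(nD)^{O(1)}$ operations. We work with real numbers and allow elementary functions, uniform and Gaussian sampling, and eigendecompositions. An estimator must return a conditional density that can be evaluated in polynomial time. The following standard conjecture is understood in the same model of computation.

**Assumption (PC).** For every $\beta\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^\beta\rceil$ random vertices, with both error probabilities at most $1/3$ for all large $N$.

## 3 Main results

The statistical benchmark follows from standard arguments.

**Proposition 3.1.** With the infimum taken over all estimators,
$$
c\min(1,D/n)\le\inf_{\hat s}\sup_{s_0\in\mathcal S_b}\mathbb E\,h^2(s_0,\hat s)\le C\ell D/n .
$$

**Theorem 3.2 (Polynomial-time rates).** There are a threshold $\tau_n=C_0(\ell^3/n)^{1/4}$ and a polynomial-time estimator $\hat s$ such that:

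1. for every $s_0\in\mathcal S_b$, $\ \mathbb E\,h^2(s_0,\hat s)\le C\ell^5D^2/n$;
2. for every $\tau_n$-connected $s_0\in\mathcal S_b$, $\ \mathbb E\,h^2(s_0,\hat s)\le C\ell^5D/n$.

The estimator is a Gaussian-gated mixture of at most $K_{\max}$ polynomial experts, whose covariances need not be block-diagonal.

If $n\ge C\ell^3$, the procedure also builds a subcollection $\widetilde{\mathcal M}$ with blocks of size at most $b$. For every $\tau_n$-connected $s_0$, with probability at least $1-1/n$, one of its models contains $s_0$, so that $\mathcal O(s_0,\widetilde{\mathcal M})\le CD/n$.

For the lower bounds, let $Y$ be uniform and independent of $X$. Identify a graph $M$ on $[D]$ with its edge set and with its adjacency matrix, and put
$$
P_M=\tfrac12\mathcal N(0,I+\rho M)+\tfrac12\mathcal N(0,I-\rho M),\qquad P_0=\mathcal N(0,I).
$$
Let $\mathcal H_b(\rho)$ be the set of $P_M$ for which all connected components of $M$ have at most $b$ vertices. It contains $P_0$. If $(b-1)\rho\le1/2$, its elements lie in $\mathcal S_b$ and are $\tau$-connected for every $\tau<\rho$.

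**Theorem 3.3 (Computational lower bound).** Assume (PC). Fix $b\ge3$, $a>2$ and $\kappa<\min(2-2/b,\,a/2)$, and let $n=\lceil D^a\rceil$. There is $\rho\asymp n^{-1/4}\ell^{-7/4}$ such that no randomized polynomial-time algorithm performs either of the following tasks with probability at least $3/4$, for all $s_0\in\mathcal H_b(\rho)$ and all large $D$:

1. return $\hat s$ with $h^2(s_0,\hat s)\le D^\kappa/n$;
2. return a list $\widetilde{\mathcal M}\subset\mathcal M$, with blocks of any size, such that $\mathcal O(s_0,\widetilde{\mathcal M})\le D^\kappa/n$.

**Theorem 3.4 (Low-degree lower bound).** Let $D$ be even and $0<\rho\le c$. Let $M$ be a uniform perfect matching between the two halves of $[D]$. Then $h^2(P_M,P_0)\ge c\min(1,D^2\rho^4)$ for every such $M$.

If $t\ge1$ is an integer and $\eta:=Cn\rho^4(t+\ln D)^2\le1/2$, then every polynomial $F(X_1,\dots,X_n)$ of degree at most $4t$ satisfies
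$$
\big|\mathbb E_M\mathbb E_{P_M^{\otimes n}}F-\mathbb E_{P_0^{\otimes n}}F\big|^2\le2\eta\operatorname{Var}_{P_0^{\otimes n}}(F).
$$

**Remark 3.5.** Under (PC), no exponent smaller than $2$ can replace the exponent of $D$ in Theorem 3.2(1) for all fixed $b$. Also under (PC), the threshold $\tau_n$ is optimal up to logarithms when $b\ge3$ and $a>2$. Theorem 3.3(2) charges nothing for fitting the models, so the obstruction remains even if exact maximum likelihood estimators are free. It applies in particular to subcollections built by thresholding, as in Devijver et al. (2017) and Devijver and Gallopin (2018), after any polynomial-time initialization.

**Remark 3.6.** In Theorem 3.4, take $\rho^4=D^{-3\varepsilon}/n$ and $t=\lceil D^\varepsilon\rceil$. If $D\ell\ll n\le D^{2-3\varepsilon}$, then $P_M$ is at constant distance from $P_0$ and exhaustive search estimates it consistently. Yet polynomials of degree $D^\varepsilon$ cannot detect it. Such a bound is widely used as evidence of hardness (Hopkins, 2018; Kunisky et al., 2022), but it is not a statement about all algorithms.

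**Remark 3.7 (Limitations).** The exponent in the running time depends on $K_{\max},d_{\max},L$ and $b$, and the estimator is not intended for practical use. For fixed $b$, the planted clique bound leaves a gap between the exponents $2-2/b$ and $2$. For $b=2$, or for $n\le D^2$, we have only the low-degree bound.

## 4 Proofs of the upper bounds

**Sketch of the proof.** Without separation, the parameters cannot be estimated accurately. We can nevertheless compute a polynomial *list* of parameters, one of which is accurate to about $n^{-1/4}$ in every entry. To do so we guess a few monomials of maximal volume, an idea due to Feldman et al. (2006, 2008), and add a regularization that produces this exponent. The squared parameter error is then about $D/\sqrt n$.

Next we take one ridge-regularized scoring step, in the tradition of Le Cam's one-step estimator and of Berndt et al. (1974). It gives a divergence of the order of the square of this quantity, even when the Fisher information is singular. Held-out data then select one candidate.

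### 4.1 Three general lemmas

**Lemma 4.1 (Second moments).** Let $s_0\in\mathcal S_b$. Let $V=V(X,Y)\in\mathbb R^p$ satisfy $p\le CD^4$ and $|V|_\infty\le C(1+|X|_\infty)^j$ with $j\le4$. Let $\Psi=\mathbb EVV^\top$, and let $\hat\Psi$ be its empirical version from $N\le n$ observations. For $\lambda\in[1/n,1]$ put $\gamma^2=C'p\ell^{j+1}/(N\lambda)$. With probability at least $1-(nD)^{-10}$,
$$
\pm(\hat\Psi-\Psi)\preceq(\gamma+\gamma^2)(\Psi+\lambda I).
$$

A **pilot** is a pair $(\tilde B,\tilde\vartheta)$ such that the blocks of $\tilde B$ have size at most $b$, each $\tilde\Sigma_k$ is block-diagonal for $\tilde B_k$ with spectrum in $[\underline\lambda/2,2\overline\lambda]$, and the entries of $\tilde A_k$ are bounded by $2T$.

Given a pilot and gates $\tilde\omega$, write
$$
\tilde s_v=s_{\tilde\omega,\tilde\vartheta+v},\qquad \tilde s=s_{\tilde\omega,\tilde\vartheta},\qquad \mathsf S=\nabla_v\ln\tilde s_v\big|_{v=0}.
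$$
In this section $\tilde{\mathbb E}$ and $\|\cdot\|_r$ refer to the law $\tilde s(x|y)\,dx\,P_Y(dy)$.

**Lemma 4.2 (Dimension-free expansion).** For all $v$, $\|v^\top\mathsf S\|_8\le C|v|$. For $|v|\le c$,
$$
\|\tilde s_v/\tilde s-1-v^\top\mathsf S\|_8\le C|v|^2,\qquad\|\tilde s/\tilde s_v\|_8\le C .
$$

The third lemma goes back to Barron and Cover (1991).

**Lemma 4.3 (Selection).** Let $\hat t$ maximize the likelihood of $N$ observations over a fixed finite family $\mathcal T$ of positive conditional densities. Then
$$
\mathbb E\,h^2(s_0,\hat t)\le\min_{t\in\mathcal T}\mathrm{KL}(s_0,t)+\frac{2\ln|\mathcal T|}N .
$$

### 4.2 A polynomial list of pilots

Fix a representation $s_0=s_{\omega,\vartheta}\in S_{(K,d,B)}$ with $d=d_{\max}$ and blocks of size at most $b$. Take a $\tau_n$-connected one if it exists. The procedure is run for every $K\le K_{\max}$, so we treat $K$ as known.

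**Proposition 4.4.** Let $n\ge C\ell^3$. From $\lfloor n/3\rfloor$ observations, one can compute in polynomial time a list of pilots such that, with probability at least $1-1/n$:

(a) some pilot satisfies $|\tilde\vartheta-\vartheta|^2\le C_1(D^2\ell^3/n)^{1/2}$, and it has $\tilde B=B$ if $s_0$ is $\tau_n$-connected;

(b) if $s_0$ is $\tau_n$-connected and $n\ge CD\ell^3$, some pilot satisfies $\tilde B=B$ and $|\tilde\vartheta-\vartheta|^2\le C_1(D\ell^3/n)^{1/2}$.

*Proof.* **Step 1: A low-rank decomposition.** A *feature* $e$ is a monomial $x^e$ equal to $x_i$ or to $x_ix_j$ with $i\le j$. Two variables are *linked* if they lie in a common block of some $B_k$. Each variable is linked to at most $Kb$ variables, itself included. Two features are linked if they contain linked variables.

Let $Z$ be the latent label. For each $k$, $\mathbb E[X^e|Z=k,Y=y]$ is a polynomial in $y$ of degree at most $2d$. Collect the coefficients of these $K$ polynomials in $\beta_e\in\mathbb R^R$, where $R=K\binom{L+2d}L$. Then $|\beta_e|\le C$.

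The $i$th row of $A_k$ is a subvector of $\beta_i$. If $\beta_e^{(k)}$ denotes the constant term of the $k$th polynomial, then
$$
\Sigma_{k,ij}=\beta^{(k)}_{ij}-\beta^{(k)}_i\beta^{(k)}_j.\tag{4.1}
$$
Conditioning on $(Z,Y)$ gives
$$
\Psi_{ef}:=\mathbb E[X^eX^f]=\Lambda_{ef}+W_{ef},\qquad\Lambda_{ef}=\beta_e^\top G\beta_f,\qquad W_{ef}=\mathbb E\operatorname{Cov}(X^e,X^f|Z,Y).
$$
The matrix $G$ is block-diagonal, and its $k$th block is the Gram matrix of the monomials weighted by $g_k$. Hence $cI\preceq G\preceq CI$. Moreover $|W_{ef}|\le C$, and $W_{ef}=0$ unless $e$ and $f$ are linked.

Apply Lemma 4.1 to each pair $(X^e,X^f)$, with $\lambda=1$. With probability at least $1-1/(2n)$,
$$
\max_{e,f}|\hat\Psi_{ef}-\Psi_{ef}|\le\zeta:=C(\ell^3/n)^{1/2}.\tag{4.2}
$$
We work on this event.

**Step 2: Anchors.** Let $r\le R$ be the dimension of the span of the $\beta_e$. Choose *anchors* $f_1,\dots,f_r$ that maximize the volume spanned by the columns of $F=(\beta_{f_1},\dots,\beta_{f_r})$. By Cramer's rule, $\beta_e=F\alpha_e$ with $|\alpha_e|_\infty\le1$ for every $e$.

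Let $J$ be the set of variables linked to a variable of some anchor, so that $|J|\le2RKb$. Put
$$
Q=F^\top GF,\qquad V=(Q+\zeta I)^{-1},\qquad U=FV .
$$
Then $\|V\|\le1/\zeta$. Since $U^\top GU=VQV\preceq I/(4\zeta)$, we also have $\|U\|\le C\zeta^{-1/2}$.

Suppose that $e$ contains no variable of $J$. It is then linked to no anchor, so (4.2) gives
$$
\hat q_e:=(\hat\Psi_{f_te})_{t\le r}=(Q+\zeta I)\alpha_e+\epsilon_e,\qquad|\epsilon_e|\le C\zeta .
$$
For such features $e$ and $f$ it follows that
$$
U\hat q_e=\beta_e+U\epsilon_e,\qquad
\hat q_e^\top V\hat q_f=\Lambda_{ef}+\zeta\alpha_e^\top\alpha_f+\alpha_e^\top\epsilon_f+\epsilon_e^\top\alpha_f+\epsilon_e^\top V\epsilon_f .
$$
Therefore
$$
|U\hat q_e-\beta_e|\le C\sqrt\zeta,\qquad|\hat q_e^\top V\hat q_f-\Lambda_{ef}|\le C\zeta.\tag{4.3}
$$
Because $|\hat q_e|\le C$, both bounds remain true when the entries of $U$ and $V$ are rounded to $\zeta\mathbb Z$.

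**Step 3: Enumeration.** A *guess* consists of:

* at most $R$ anchors, and a set $J$ of at most $2RKb$ variables;
* a matrix $U$ and a symmetric matrix $V$ of the sizes above;
* for each $k$ and $i\in J$, the $i$th row of $A_k$, and the $i$th row and column of $\Sigma_k$, the latter with at most $b$ nonzero entries.

All numerical entries are taken in $\zeta\mathbb Z\cap[-C/\zeta,C/\zeta]$. A guess involves a bounded number of indices and numbers, so there are at most $(nD)^C$ guesses. The *good guess* is the rounding of the true objects.

For each guess, estimate $\beta_e$ by $U\hat q_e$ for the features that avoid $J$. Read off the remaining entries of $A_k$, and those of $\Sigma_k$ through (4.1). For the good guess, (4.3) shows that all entries are correct to within $C\sqrt\zeta$. Define $C_0$ so that this bound is $\tau_n/2$.

Set to zero the off-diagonal covariance entries of modulus at most $\tau_n/2$. Let $\tilde B_k$ be the partition into connected components of the support of the resulting matrix $\tilde\Sigma_k$. Keep the result if it is a pilot.

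For the good guess, all true zeros are set to zero, all entries of modulus above $\tau_n$ survive, and every error is at most $\tau_n$. So $\tilde B_k$ refines $B_k$, with equality in the $\tau_n$-connected case. Also $\|\tilde\Sigma_k-\Sigma_k\|\le b\tau_n$, so the result is a pilot when $n\ge C\ell^3$. At most $CD$ entries are wrong, which proves (a).

**Step 4: A spectral refinement.** We perform this step for every guess kept in Step 3, defining links through $\tilde B$. We analyze it for the good guess under the hypotheses of (b), so that $\tilde B=B$.

Restrict all matrices to the features that avoid $J$ and equal either $x_i$, or $x_ix_j$ with $i,j$ linked. This set is deterministic and has at most $CD$ elements. Each element is linked to at most $C$ others, so $\|W\|\le C$.

Define $\Lambda^\sharp_{ef}=\hat\Psi_{ef}$ on unlinked pairs and $\Lambda^\sharp_{ef}=\hat q_e^\top V\hat q_f$ on linked pairs. By (4.2) and (4.3), the matrix $(\Lambda^\sharp-\Lambda)-(\hat\Psi-\Psi)$ is supported on linked pairs and has entries $O(\zeta)$. Its operator norm is therefore $O(\zeta)$.

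Apply Lemma 4.1 with $\lambda=1$ and $\gamma=C(D\ell^3/n)^{1/2}\le1/4$. Since $\Psi+I\preceq\Lambda+CI$, with probability at least $1-(nD)^{-10}$,
$$
\tfrac12\Lambda-C\gamma I\preceq\Lambda^\sharp\preceq\tfrac32\Lambda+C\gamma I .
$$
Let the columns of $E$ be the leading $R$ orthonormal eigenvectors of $\Lambda^\sharp$, or all of them if there are fewer. Put $\Pi=I-EE^\top$. As $\Lambda$ has rank at most $R$, the upper inequality gives $\Pi\Lambda^\sharp\Pi\preceq C\gamma I$. The lower one then gives $\|\Pi\Lambda\Pi\|\le C\gamma$.

Let $\beta$ be the matrix with rows $\beta_e^\top$. Since $\Lambda=\beta G\beta^\top$ and $G\succeq cI$, we obtain $\|\Pi\beta\|_F^2\le C\gamma$. Enumerate the matrices $\hat\beta=EO$, where $O$ has $R$ columns and entries in $\zeta\mathbb Z\cap[-C\sqrt D,C\sqrt D]$. There are at most $(nD)^C$ of them, and one satisfies $\|\hat\beta-\beta\|_F^2\le C\gamma$.

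For each $\hat\beta$, read off the parameters as before, taking the rows in $J$ from the guess and putting zeros outside the blocks. Keep the pilots. The map (4.1) is Lipschitz on bounded sets, and each $\beta_i$ is used a bounded number of times. The good choice therefore has $|\tilde\vartheta-\vartheta|^2\le C\gamma$ and is a pilot. This proves (b). ∎

### 4.3 One ridge step squares the error

Let $\mathcal V$ be either the space of all increments of $\vartheta$, or the subspace of increments whose covariance parts are block-diagonal for $\tilde B$. Put $p=\dim\mathcal V$ and regard $\mathsf S$ as a vector in $\mathcal V$. From $N\le n$ fresh observations compute
$$
\hat v=\operatorname*{argmin}_{v\in\mathcal V}\ \frac1N\sum_{i=1}^N\big(1-v^\top\mathsf S(X_i,Y_i)\big)^2+\lambda|v|^2.\tag{4.4}
$$

**Proposition 4.5.** Suppose that $v^*=\vartheta-\tilde\vartheta$ lies in $\mathcal V$, that $|v^*|^2\le\lambda$, and that $|\ln g_k(y;\omega)-\ln g_k(y;\tilde\omega)|\le1/n$ for all $k,y$. Suppose also that
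$$
1/n\le\lambda\le c,\qquad p\le N\lambda^2,\qquad p\ell^3\le cN\lambda .
$$
Then $\mathrm{KL}(s_0,\tilde s_{\hat v})\le C\lambda^2$ with probability at least $1/2$.

*Proof.* Put $u=s_0/\tilde s-1$ and $z=v^{*\top}\mathsf S$. Since $|\ln(s_0/\tilde s_{v^*})|\le1/n$, Lemma 4.2 gives
$$
u=z+r,\qquad\|r\|_8\le C\lambda,\qquad\|u\|_8+\|z\|_8\le C\sqrt\lambda .
$$
Let $w\ge0$ be any function with $\|w-1\|_4\le C\sqrt\lambda$. Hölder's inequality and $|\sqrt w-1|\le|w-1|$ give
$$
\big|\,\|\sqrt w\,v^\top\mathsf S\|_2-\|v^\top\mathsf S\|_2\,\big|\le C\sqrt\lambda\,|v|.\tag{4.5}
$$
Let $\mathcal I=\mathbb E\,\mathsf S\mathsf S^\top+\lambda I$, with expectation under $s_0$, and put $|v|_{\mathcal I}^2=v^\top\mathcal Iv$. Taking $w=1+u$ in (4.5) shows that $\|v^\top\mathsf S\|_2\le C|v|_{\mathcal I}$.

Let $\hat{\mathcal I}$ be the empirical version of $\mathcal I$, and let $\bar\xi$ be the empirical mean of $\xi=(1-z)\mathsf S$. The normal equations read
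$$
\hat{\mathcal I}(\hat v-v^*)=\bar\xi-\lambda v^* .
$$
We have $\tilde{\mathbb E}\,\mathsf S=0$ and $(1-z)(1+u)=1+r-zu$. Hence
$$
|\mathbb E\,v^\top\xi|=\big|\tilde{\mathbb E}[v^\top\mathsf S\,(r-zu)]\big|\le C\lambda|v|_{\mathcal I}.
$$
By Hölder's inequality,
$$
\mathbb E(v^\top\xi)^2\le2\mathbb E(v^\top\mathsf S)^2+2\|v^\top\mathsf S\|_8^2\,\|z\|_8^2\,\|1+u\|_2\le C|v|_{\mathcal I}^2 .
$$
Also $|\mathcal I^{-1/2}\lambda v^*|\le\sqrt\lambda\,|v^*|\le\lambda$. These three bounds give
$$
\mathbb E\,|\mathcal I^{-1/2}(\bar\xi-\lambda v^*)|^2\le C(\lambda^2+p/N)\le C\lambda^2 .
$$

Each coordinate of $\mathsf S$ is a posterior probability times a coordinate of a Gaussian score. Each row of $\tilde\Sigma_k^{-1}$ has at most $b$ nonzero entries, all bounded. So $|\mathsf S|_\infty\le C(1+|X|_\infty)^2$, and Lemma 4.1 gives $\hat{\mathcal I}\succeq\mathcal I/2$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$,
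$$
|\hat v-v^*|_{\mathcal I}\le C\lambda,\qquad\text{and hence}\qquad|\hat v|\le C\sqrt\lambda .
$$

On this event write $\hat u=\tilde s_{\hat v}/\tilde s-1=\hat v^\top\mathsf S+\hat r$ and $w=\tilde s/\tilde s_{\hat v}$. Lemma 4.2 gives $\|\hat r\|_8\le C\lambda$, $\|w\|_8\le C$ and $\|w-1\|_4=\|w\hat u\|_4\le C\sqrt\lambda$. Using (4.5) once more,
$$
\chi^2(s_0,\tilde s_{\hat v})^{1/2}=\|\sqrt w\,(u-\hat u)\|_2\le C|\hat v-v^*|_{\mathcal I}+\|\sqrt w\,(r-\hat r)\|_2\le C\lambda .
$$
Since $\mathrm{KL}\le\chi^2$, the proof is complete. ∎

### 4.4 Proofs of Theorem 3.2 and Proposition 3.1

*Proof of Theorem 3.2.* If $n<C\ell^3$, return the density of $P_0$. Otherwise split the sample into three parts of size $\lfloor n/3\rfloor$.

The first part gives the pilots of Proposition 4.4. Their structures form $\widetilde{\mathcal M}$, which proves the last assertion of the theorem.

Split the second part into $\lceil\log_2n\rceil$ groups of size $N\ge cn/\ell$. Fix a net of at most $n^C$ gating parameters that approximates every $\ln g_k$ to within $1/n$. For each pilot, each gate in the net and each group, compute (4.4) twice, with $\lambda_j=C_1(D^j\ell^3/n)^{1/2}$. Use the full space $\mathcal V$ for $j=2$ and the block-diagonal one for $j=1$. In both cases $p\le CD^j$.

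Let $\mathcal T$ consist of the density of $P_0$ and all the resulting $\tilde s_{\hat v}$ with positive definite covariances. Then $|\mathcal T|\le(nD)^C$. Let $\hat s$ maximize over $\mathcal T$ the likelihood of the third part.

Take $j=2$ for assertion 1 and $j=1$ for assertion 2. Since $h^2\le2$, we may assume that $D^j\ell^5/n$ is smaller than any prescribed constant. Enlarging $C_1$ if necessary, we have $p\le N\lambda_j^2$ and
$$
p\ell^3/(N\lambda_j)\le C(D^j\ell^5/n)^{1/2}.
$$
So Proposition 4.5 applies to the good pilot, independently in each group. With probability at least $1-2/n$, the family $\mathcal T$ contains some $t$ with $\mathrm{KL}(s_0,t)\le C\lambda_j^2$. Lemma 4.3, applied conditionally on the first two parts, gives
$$
\mathbb E\,h^2(s_0,\hat s)\le C\lambda_j^2+C\ell/n+4/n\le C\ell^3D^j/n.\qquad∎
$$

*Proof of Proposition 3.1.* Take all $K\le K_{\max}$, all gates in the net, and all pilots with entries on a grid of mesh $c/(nD)$. There are at most $D^{KD}$ structures for each $K$, so this family has at most $e^{CD\ell}$ elements. By Lemma 4.2, one element has $\chi^2(s_0,\tilde s)\le C/n$. Lemma 4.3 gives the upper bound.

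For the lower bound, apply Assouad's lemma to the laws $\mathcal N(\mu,I)$ with $\mu\in\{\pm c/\sqrt{n\vee D}\}^D$. On this set, $h^2\asymp|\mu-\mu'|^2$. ∎

## 5 Proofs of the lower bounds

**Sketch of the proof.** Under $P_M$, the covariance of the products $X_iX_j$ has a spike supported on the edges of $M$. We therefore identify the *vertices* of a planted clique instance with *pairs of predictors*. The difficulty is that about $D^2$ products must be generated from only $D$ numbers. We overcome it by drawing two white-noise vectors for each observation and letting the graph choose between them.

### 5.1 Two lemmas on the hard family

In this section, norms and inner products of functions refer to $P_0$. Let $\mathrm{He}_\alpha$ be the multivariate Hermite polynomials, with $\|\mathrm{He}_\alpha\|_2^2=\alpha!$. We view an edge as a multi-index of degree two. For a graph $M$ with $m$ edges, put $\theta=2m\rho^2$ and $\mathcal L_M=dP_M/dP_0$.

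**Lemma 5.1.** Let $\|\rho M\|<1$ and $\|\rho M'\|<1$. Then $\mathcal L_M=\sum_{j\ge0}\mathcal L_{M,j}$, where $\mathcal L_{M,j}$ is a combination of Hermite polynomials of degree $4j$, and
$$
\langle\mathcal L_{M,j},\mathcal L_{M',j}\rangle=[z^{2j}]\det(I-z\rho^2MM')^{-1/2}.\tag{5.1}
$$
If $\theta\le c$, then $\mathcal L_M=1+f+r$, where
$$
f=\frac{\rho^2}2\sum_{e,e'\in M}\mathrm{He}_{e+e'},\qquad\|f\|_6\le C\theta,\qquad\|r\|_2\le2\theta^2,
$$
and $h^2(P_M,P_0)\ge c\theta^2$.

The *union graph* $\mathcal U(B)$ joins two distinct variables when they share a block of some $B_k$. It has at most $\dim(S_{\mathbf m})$ edges.

**Lemma 5.2 (A small model must contain the edges).** Suppose that the components of $M$ have at most $b$ vertices, $m\ge C$ and $\theta\le c$. Let $\mathbf m=(K,d,B)\in\mathcal M$. If $\mathcal U(B)$ has at most $cm^2$ edges and contains at most half of the edges of $M$, then $\inf_{t\in S_{\mathbf m}}h^2(P_M,t)\ge c\theta^2$.

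### 5.2 Proof of Theorem 3.3

We may assume that $\kappa>1$. Put $\nu=\min(2,a/2)$ and choose $\sigma$ with
$$
\kappa/2<\sigma<\min(1-1/b,\ a/4).
$$
Let $\mathcal E$ be the graph that joins each $i\in[D]$ to its $\lceil D^{\nu-1}/4\rceil$ successors modulo $D$. It has $|\mathcal E|\sim D^\nu/4$ edges and maximum degree $2|\mathcal E|/D$. For large $D$, $q:=|\mathcal E|(|\mathcal E|+1)/2\le n$.

Consider a planted clique instance on $N_0$ vertices with exponent $\sigma/\nu<1/2$. Take the smallest $D$ with $|\mathcal E|\ge4N_0$. The clique size $m$ then satisfies $m\asymp D^\sigma$.

**Step 1: From the graph to a Gaussian vector.** This step uses the rejection kernels of Ma and Wu (2015) and Brennan et al. (2018), and the idea of Brennan et al. (2019) for planting diagonal entries.

Put $\mu=1/\ln D$. Let $\xi\sim\mathcal N(0,1)$, and let $\epsilon\in\{0,1\}$ satisfy
$$
\mathbb P(\epsilon=1|\xi)=\min\big(1,\tfrac12e^{\mu\xi-\mu^2/2}\big).
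$$
The truncation matters only when $\xi>\ln2/\mu$. Hence, up to errors $O(e^{-c\ln^2D})$ in total variation, $\epsilon$ is a fair bit and the law of $\xi$ given $\epsilon=1$ is $\mathcal N(\mu,1)$. Summed over $q$ entries, these errors are $o(1)$.

For each $e\in\mathcal E$ draw an independent copy $(\mathsf T_{ee},\epsilon_e)$ of $(\xi,\epsilon)$, and call $e$ *marked* if $\epsilon_e=1$. With probability $1-o(1)$, at least $N_0$ elements are marked. Map the vertices of the instance to the marked elements by a uniform injection.

Complete the image to a graph with vertex set $\mathcal E$, using independent fair bits for the missing pairs. For $e<e'$, draw $\mathsf T_{ee'}$ from the law of $\xi$ given that $\epsilon$ equals the adjacency bit of $e$ and $e'$. Rejection sampling with $D$ trials per entry succeeds with probability $1-o(1)$.

Under the null hypothesis, the law of $\mathsf T=(\mathsf T_{ee'})_{e\le e'}$ is within $o(1)$ of $\mathcal N(0,I_q)$.

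Under the alternative, let $M\subset\mathcal E$ be the image of the clique. Compare our experiment with the one in which $M$ is a uniform $m$-subset and its elements are conditioned to be marked. Given the number of marks, both experiments have the same law. That number is $\mathrm{Bin}(|\mathcal E|,\varpi)$ in ours and $m+\mathrm{Bin}(|\mathcal E|-m,\varpi)$ in the other, where $\varpi=\mathbb P(\epsilon=1)$. Shifting a binomial law by one changes it in total variation by its largest atom. So these two laws differ by $O(m/\sqrt{|\mathcal E|})=o(1)$.

Up to $o(1)$ in total variation, therefore, $M$ is uniform and
$$
\mathsf T\,|\,M\sim\mathcal N(\mu\chi_M,I_q),\qquad\chi_M=(\mathbf 1_{\{e,e'\in M\}})_{e\le e'}.
$$
The null hypothesis corresponds to $M=\emptyset$.

Now view $M$ as a graph on $[D]$. A component with more than $b$ vertices contains a tree with $b$ edges. The expected number of such trees is at most
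$$
C|\mathcal E|\,(|\mathcal E|/D)^{b-1}(m/|\mathcal E|)^b=Cm^b/D^{b-1}=o(1).
$$

**Step 2: From the Gaussian vector to a sample.** Define $H(x)\in\mathbb R^q$ by $H_{ee'}=\mathrm{He}_{e+e'}$ for $e<e'$ and $H_{ee}=\frac12\mathrm{He}_{2e}$. Each multi-index arises from at most three pairs, so $\mathbb E_{P_0}HH^\top\preceq CI$.

Draw $x_i,x_i'$, $i\in[n]$, independently from $P_0$. Let $F$ be the $n\times q$ matrix with rows $H(x_i)-H(x_i')$. Since $q\le n$, Lemma 4.1 with $j=4$ and $\lambda=1$ gives $\|F\|^2\le N_1:=Cn\ell^5$ with probability $1-o(1)$. On this event put
$$
\mathsf G=N_1^{-1/2}F\,\mathsf T+(I-FF^\top/N_1)^{1/2}\,\Xi,
$$
where $\Xi\sim\mathcal N(0,I_n)$ is independent of everything else. Output $X_i=x_i$ if $\mathsf G_i>0$, and $X_i=x_i'$ otherwise. Draw the $Y_i$ independently and uniformly.

Define $\rho^2=\sqrt{2/\pi}\,\mu N_1^{-1/2}$. Then $\rho^4\asymp1/(n\ell^7)$, and the choice of $\sigma$ gives
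$$
\theta^2\asymp\frac{m^2}{n\ell^7}\gg\frac{D^\kappa}n,\qquad n\theta^4\le\frac{Cm^4}n\to0.\tag{5.2}
$$
The function $f$ of Lemma 5.1 equals $\rho^2\langle\chi_M,H\rangle$. Given $M$ and all the $x_i,x_i'$, the variables $\mathsf G_i$ are independent, with
$$
\mathsf G_i\sim\mathcal N\big(\sqrt{\pi/2}\,(f(x_i)-f(x_i')),\,1\big).
$$
At a cost $o(1)$ in total variation, we may assume that this holds for every value of $F$. Given $M$, the $X_i$ are then independent. Their common density with respect to $P_0$ is
$$
\mathcal L'(x)=2\,\mathbb E_{x'}\,\Phi\big(\sqrt{\pi/2}\,(f(x)-f(x'))\big),
$$
where $\Phi$ is the standard normal distribution function.

We have $|2\Phi(\sqrt{\pi/2}\,t)-1-t|\le C|t|^3$ for all real $t$, and $\mathbb E_{P_0}f=0$. Thus $\|\mathcal L'-1-f\|_2\le C\theta^3$, and $\|\mathcal L'-\mathcal L_M\|_2\le C\theta^2$. Moreover
$$
P_0(\mathcal L_M<\tfrac12)\le4^4\|f\|_4^4+4^2\|r\|_2^2\le C\theta^4 .
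$$
Splitting the Hellinger integral according to this event gives
$$
\|\sqrt{\mathcal L'}-\sqrt{\mathcal L_M}\|_2^2\le2\|\mathcal L'-\mathcal L_M\|_2^2+\|\mathcal L'-\mathcal L_M\|_2\,P_0(\mathcal L_M<\tfrac12)^{1/2}\le C\theta^4 .
$$
By (5.2), the $n$-fold products are within $o(1)$ in total variation.

Up to $o(1)$, the reduction therefore produces a sample from $P_0$ under the null hypothesis. Under the alternative it produces a sample from $P_M\in\mathcal H_b(\rho)$, where $M$ is the image of the clique.

**Step 3: An estimator gives a test.** Suppose that an algorithm performs task 1, and run it on this sample. By Lemma 5.1, (5.2) and the triangle inequality, the following holds with probability at least $3/4-o(1)$: the quantity $h^2(\hat s,P_0)$ is $o(\theta^2)$ under the null hypothesis and at least $c\theta^2$ under the alternative.

This quantity equals $2-2\,\mathbb E_{P_0}[(\hat s/\Phi_D(\cdot\,;0,I))^{1/2}]$, and the integrand has second moment one. An average of $n^3$ simulations estimates it to within $O_P(n^{-3/2})=o_P(\theta^2)$. Thresholding this estimate contradicts (PC).

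**Step 4: A subcollection gives a test.** Suppose that an algorithm performs task 2. For each returned model whose union graph has at most $D^\kappa$ edges, take the vertices of the instance that were mapped to these edges. Compute the operator norm of the corresponding principal submatrix of the $\pm1$ adjacency matrix, with zero diagonal. Reject the null hypothesis if one of these norms is at least $m/2-1$.

Under the null hypothesis, a fixed submatrix of size $u$ has norm above $C(\sqrt u+t)$ with probability at most $4e^{-t^2}$ (Vershynin, 2018, Section 4.4). By a union bound, with probability $1-o(1)$, all principal submatrices of size at most $D^\kappa$ have norm $O(\sqrt{D^\kappa\ln D})=o(m)$.

Under the alternative, with probability at least $3/4-o(1)$, some returned model has dimension at most $D^\kappa=o(m^2)$ and bias $o(\theta^2)$. By Lemma 5.2, its union graph contains more than half of $M$. The corresponding submatrix contains a clique of size at least $m/2$, so the test rejects. This again contradicts (PC). ∎

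### 5.3 Proof of Theorem 3.4

Here $\theta=D\rho^2$. If $\theta\le c$, the Hellinger bound is part of Lemma 5.1. Otherwise, marginalize to a submatching with $\theta\in[c/2,c]$. This is possible because $\rho$ is small, and it can only decrease $h^2$.

Let $M,M'$ be independent matchings. The matrix $MM'$ consists of two permutation matrices, each with the cycle type of one uniform permutation of $D/2$ points. Let $\mathsf c$ be its number of cycles and $l_1,\dots,l_{\mathsf c}$ their lengths. Then
$$
\det(I-z\rho^2MM')^{-1/2}=\prod_{i\le\mathsf c}\big(1-(z\rho^2)^{l_i}\big)^{-1}.
$$
This series is dominated coefficientwise by $(1-\mathsf cz\rho^2)^{-1}$. So (5.1) gives $0\le\langle\mathcal L_{M,j},\mathcal L_{M',j}\rangle\le(\mathsf c^2\rho^4)^j$.

Let $\mathcal L^{\le4t}$ be the projection of $\mathbb E_M\mathcal L_M^{\otimes n}$ onto the polynomials of degree at most $4t$. There are at most $n^j$ ways to write $j$ as an ordered sum of $n$ nonnegative integers. Hence
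$$
\|\mathcal L^{\le4t}-1\|_2^2\le\sum_{j=1}^t(n\rho^4)^j\,\mathbb E\,\mathsf c^{2j}.
$$
The classical identity $\mathbb E\,2^{\mathsf c}=D/2+1$ gives $\mathbb P(\mathsf c\ge\log_2D+x)\le2^{-x}$. Therefore $\mathbb E\,\mathsf c^{2j}\le C^j(j+\ln D)^{2j}$, and the sum is at most $\sum_{j\ge1}\eta^j\le2\eta$. The difference of expectations in the theorem equals $\langle\mathcal L^{\le4t}-1,F-\mathbb E_{P_0^{\otimes n}}F\rangle$, so the Cauchy–Schwarz inequality concludes the proof. ∎

## Appendix A. Lemma proofs

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5). Under any Gaussian law, a polynomial $\psi$ of degree $j$ satisfies $\|\psi\|_r\le(r-1)^{j/2}\|\psi\|_2$ for $r\ge2$. For $j\le4$, the Paley–Zygmund inequality then gives an absolute $c_0>0$ with
$$
\mathbb P(|\psi|\ge\|\psi\|_2/2)\ge c_0.\tag{A.1}
$$

### A.1 Proof of Lemma 4.1

Put $U=(\Psi+\lambda I)^{-1/2}V$, so that $\mathbb EUU^\top\preceq I$. The coordinates of $X$ have uniformly sub-Gaussian tails. Hence the event $\mathcal A=\{|X|_\infty^2\le C\ell\}$ has probability at least $1-(nD)^{-40}$. On this event, $|U|^2\le\beta:=Cp\ell^j/\lambda$.

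The matrices $UU^\top\mathbf 1_{\mathcal A}$ have norm at most $\beta$ and second moment at most $\beta I$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-2pe^{-t}$ their average is within $C(\sqrt{\beta t/N}+\beta t/N)$ of its mean. Take $t=C\ell$.

All $N$ observations lie in $\mathcal A$, except with probability at most $(nD)^{-39}$. By the Cauchy–Schwarz inequality, truncation changes the mean by at most $C\beta(nD)^{-20}\le C\beta/N$. The total deviation is at most $\gamma+\gamma^2$ when $C'$ is large. ∎

### A.2 Proof of Lemma 4.2

Fix $k$ and $y$. After an affine change of variables, the $k$th expert of $\tilde s_{tv}$ is $\mathcal N(t\mu,I+t\operatorname{diag}(\delta))$, with $|\mu|+|\delta|\le C|v|$. Its log-likelihood ratio with respect to $\mathcal N(0,I)$ has the form
$$
q_t(x)=\sum_{i=1}^D\big[a_0(t\mu_i,t\delta_i)+a_1(t\mu_i,t\delta_i)\,x_i+a_2(t\mu_i,t\delta_i)\,(x_i^2-1)\big].
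$$
The functions $a_0,a_1,a_2$ are fixed, smooth near the origin, and vanish there. Since $-a_0$ is a Kullback–Leibler divergence, $\nabla a_0(0)=0$.

Take norms under $\mathcal N(0,I)$. By orthogonality, for $|v|\le c$ and $t\in[0,1]$,
$$
\|q_t\|_2+\|\dot q_t\|_2\le C|v|,\qquad\|\ddot q_t\|_2\le C|v|^2 .
$$
Hypercontractivity extends these bounds to $L^{32}$. It also gives $\mathbb Ee^{16|q_t|}\le\sum_{r\ge0}(16e\|q_t\|_2)^r\le2$. Taylor's formula
$$
e^{q_1}-1-\dot q_0=\int_0^1(1-t)\,e^{q_t}(\dot q_t^2+\ddot q_t)\,dt
$$
and Hölder's inequality now prove the three bounds for one expert. The first extends to all $v$ by linearity.

For the mixture, let $w_k(x,y)$ be the posterior probabilities under $\tilde s$. Then
$$
\tilde s_v/\tilde s=\sum_kw_ke^{q_{k,1}},\qquad v^\top\mathsf S=\sum_kw_k\dot q_{k,0},\qquad\tilde s/\tilde s_v\le\sum_kw_ke^{-q_{k,1}},
$$
the last by Jensen's inequality. Each sum is a conditional expectation given $(X,Y)$, and conditional expectation is a contraction in $L^8$. ∎

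### A.3 Proof of Lemma 4.3

Put $\alpha(t)=1-h^2(s_0,t)/2$ and
$$
\mathsf Z=\sum_{t\in\mathcal T}\alpha(t)^{-N}\prod_{i\le N}\sqrt{(t/s_0)(X_i|Y_i)},
$$
so that $\mathbb E\,\mathsf Z=|\mathcal T|$. For every $t\in\mathcal T$, the definition of $\hat t$ gives
$$
\frac N2h^2(s_0,\hat t)\le-N\ln\alpha(\hat t)\le\ln\mathsf Z+\frac12\sum_{i\le N}\ln\frac{s_0}t(X_i|Y_i).
$$
Take expectations and apply Jensen's inequality to $\ln\mathsf Z$. ∎

### A.4 Proof of Lemma 5.1

Let $\Delta$ be symmetric with $\|\Delta\|<1$. Under $\mathcal N(0,I+\Delta)$, the Hermite generating function $e^{t^\top x-|t|^2/2}$ has mean $e^{t^\top\Delta t/2}$. So the degree-$2i$ part of the likelihood ratio is obtained from $(t^\top\Delta t/2)^i/i!$ by replacing each $t^\alpha$ with $\mathrm{He}_\alpha$.

A Gaussian integral shows that the likelihood ratios for $\Delta$ and $\Delta'$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. Replacing $\Delta$ with $z\Delta$ separates the degrees. Averaging over $\Delta=\pm\rho M$ removes the odd values of $i$. This proves (5.1) and the formula for $f$.

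For $\Delta=\rho M$ we have $\operatorname{tr}\Delta^2=\theta$ and $\operatorname{tr}\Delta^{2i}\le\theta^i$. Hence
$$
\det(I-z\Delta^2)^{-1/2}=\exp\Big(\sum_{i\ge1}\frac{z^i\operatorname{tr}\Delta^{2i}}{2i}\Big)
$$
is dominated coefficientwise by $(1-z\theta)^{-1/2}$, and its coefficient of $z^2$ is at least $\theta^2/8$. Thus $\theta^2/8\le\|f\|_2^2\le\theta^2$ and $\|r\|_2^2\le\sum_{j\ge2}\theta^{2j}\le2\theta^4$.

Hypercontractivity bounds $\|f\|_6$, and (A.1) gives $\|f\|_1\ge c\theta$. For small $\theta$,
$$
h(P_M,P_0)\ge\tfrac12\|f+r\|_1\ge c\theta.\qquad∎
$$

### A.5 Proof of Lemma 5.2

It suffices to prove the bound for each fixed $y$. Then $t$ is a mixture of $K$ Gaussians with weights $g_k\ge g_{\min}$ and means $\mu_k$.

**Step 1: A gap between fourth moments.** Choose a set $M'$ of $m'\ge m/b^2$ edges of $M\setminus\mathcal U(B)$ that lie in distinct components of $M$. Write $u_e,v_e$ for the two variables of $e\in M'$.

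Say that two edges of $M'$ *conflict* if $\mathcal U(B)$ joins an endpoint of one to an endpoint of the other. There are at most $cm^2$ conflicts. Draw distinct edges $e_0,\dots,e_{K+1}$ uniformly from $M'$. If $c$ is small and $m$ is large, there is no conflict among them with probability at least $1/2$.

In that case all their variables are independent under each component of $t$. The matrix
$$
\big(\mathbb E_t[u_{e_i}v_{e_j}u_{e_0}v_{e_0}]\big)_{1\le i,j\le K+1}
=\Big(\sum_kg_k\,\mu_k(u_{e_0})\mu_k(v_{e_0})\,\mu_k(u_{e_i})\mu_k(v_{e_j})\Big)_{i,j}
$$
therefore has rank at most $K$. Under $P_M$, the same matrix equals $\rho^2I_{K+1}$. The squared Frobenius distance between the two is at least $\rho^4$.

Each triple $(e_i,e_j,e_0)$ takes any given value with probability at most $1/(m'(m'-1))$. Averaging gives
$$
\sum_{e,e'\ne e''}\big((\mathbb E_t-\mathbb E_{P_M})[u_ev_{e'}u_{e''}v_{e''}]\big)^2\ge cm^2\rho^4,
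$$
where the sum runs over edges of $M'$ and $e=e'$ is allowed. Each monomial occurs at most twice. The distinct monomials are multilinear, hence orthonormal under $P_0$. So there is a polynomial $\psi$ of degree four with $\mathbb E_{P_0}\psi^2=1$ and
$$
\mathbb E_t\psi-\mathbb E_{P_M}\psi\ge c\theta .
$$

**Step 2: From moments to the Hellinger distance.** We have $\mathbb E_{P_M}\psi^2\le\|\mathcal L_M\|_2\|\psi\|_4^2\le C$. We may assume that $h(t,P_M)\le c_0g_{\min}/2$, since otherwise there is nothing to prove.

For a large constant $A$, Chebyshev's inequality gives
$$
\mathbb P_t(|\psi|>A)\le C/A^2+h(t,P_M)<c_0g_{\min}.
$$
Each component of $t$ thus gives probability less than $c_0$ to the event $\{|\psi|>A\}$. By (A.1), $\mathbb E_t\psi^2\le4A^2$. Finally, the Cauchy–Schwarz inequality gives
$$
c\theta\le\mathbb E_t\psi-\mathbb E_{P_M}\psi\le h(t,P_M)\big(2\mathbb E_t\psi^2+2\mathbb E_{P_M}\psi^2\big)^{1/2}\le C\,h(t,P_M).\qquad∎
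$$
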